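\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\Tmax}{\overline{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal Speculative Decoding Hierarchies via a Direct Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical Speculative Decoding (HSD) accelerates a language model with a chain of
draft models, each checking the tokens of the one below it. Mohri et al.\ proved that,
given $K$ candidate drafters and a bound $\Tmax$ on draft lengths, a hierarchy of least
latency can be found in time $O(\Tmax^4K^4\log(\Tmax K))$. Their proof reduces the problem
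to generalized shortest paths, and relies on a structure lemma and a strongly polynomial
algorithm for that problem. We give a short proof that uses no outside result. The cost of
a hierarchy is an increasing function of the cost of its lower part, so one recursion
yields the optimum. The running time improves to $O(\Tmax^2K^2)$. This includes computing
exactly the expected numbers of verification rounds, which were previously estimated.
\end{abstract}

\section*{Introduction}

A language model normally spends one forward pass on every token it outputs. Speculative
decoding \citep{leviathan,chen} saves passes by letting a cheap drafter guess several
tokens, which the target model then checks together. The drafter can in turn be accelerated
by a cheaper drafter, and so on. \citet{mohri} study this scheme under the name Hierarchical
Speculative Decoding (HSD).

To run HSD, one must choose some of the $K$ available drafters and give each a draft length
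between $1$ and $\Tmax$. There are $(\Tmax+1)^K-1$ such choices. The main theorem of
\citet[Section~3.4]{mohri} states that one of least latency can be found in time
$O(\Tmax^4K^4\log(\Tmax K))$. They build a network with flow multipliers and lossy cycles,
and match its paths with hierarchies. They then invoke two results of \citet{oldham} on the
Generalized Shortest Path (GSP) problem: a description of its optimal flows, and an
algorithm that finds one. The optimization itself takes place inside that algorithm.

In this paper, we show that flows can be avoided altogether. Fix a drafter and its draft
length. The levels above it depend on the levels below it through one number, the cost of
producing a draft, and a smaller number is always better. It therefore suffices to keep the
cheapest option for each drafter and length. Our contributions are the following:
\begin{enumerate}
\item \textbf{A simpler proof}: In Section~\ref{sec:opt}, a one-paragraph argument
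(Theorem~\ref{thm:rec}) replaces the reduction, the structure lemma and the GSP algorithm.
\item \textbf{A stronger bound}: The same argument gives running time $O(\Tmax^2K^2)$
(Theorem~\ref{thm:main}). The input is only the costs and acceptance rates, because
Lemma~\ref{lem:gamma} computes the remaining coefficients of the latency exactly.
\end{enumerate}
The main proof does not use the appendix. There we rederive the latency formula and recover
the reduction theorem of Mohri et al.\ as a consequence of the recursion.

\section*{Related Work}

\paragraph{Hierarchies of drafters.}
Closest to this paper is the work of \citet{mohri}, which contains the only earlier proof
of the theorem that we know of. The model, the objective and the use of pairs (drafter,
draft length) as states are theirs. The factorization~\eqref{eq:nest} below is the
induction step of their latency analysis. They use it to evaluate a hierarchy, and we use
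it to optimize one. Other multi-level schemes appear in \citet{spector}, \citet{cascade} and
\citet{triforce}, and \citet{wang} give conditions under which inserting one more drafter
helps.

\paragraph{Dynamic programming.}
Our method is the standard principle of optimality of \citet{bellman}. In network terms, it
applies because the graph of Mohri et al.\ is acyclic apart from its terminal loops.
One-pass methods for generalized networks of special shape go back to \citet{charnes}.
Within speculative decoding, dynamic programming has been used with a single drafter to
choose token trees \citep{sequoia} and position-dependent draft lengths \citep{amankulov}.

\paragraph{Counting rounds.}
Lemma~\ref{lem:gamma} is an instance of the classical renewal analysis of success runs in
coin tossing \citep[Chapter~XIII]{feller}. For speculative decoding, \citet{cascade} give
the generating function of the output of one round, and \citet{yin} compute the expected
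number of rejections when the draft length is unlimited.

\section{Background}
\label{sec:background}

In a \emph{round} of speculative decoding, a verifier receives $s\ge1$ draft tokens. It
keeps those that precede the first rejection, or all of them if there is no rejection, and
adds one token of its own. As in \citet{leviathan} and \citet{mohri}, each examined token is
assumed to be accepted with a fixed probability $\alpha\in[0,1]$, independently of the past.
The first $r\le s$ draft tokens all survive with probability $\alpha^r$, so a round yields
$1+\alpha+\dots+\alpha^s$ tokens on average. We write
\[
\rho(\alpha,s)=\frac{1}{1+\alpha+\dots+\alpha^s},
\]
which equals $(1-\alpha)/(1-\alpha^{s+1})$ for $\alpha<1$. We write $\gamma(\alpha,s,t)$ for
the expected number of such rounds needed to collect at least $t$ tokens, with
$\gamma(\alpha,s,t)=0$ for $t\le0$.

\section{Hierarchical Speculative Decoding}
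\label{sec:hsd}

We recall the setting of \citet{mohri} in Section~\ref{sec:prelim} and their objective in
Section~\ref{sec:latency}. We compute $\gamma$ in Section~\ref{sec:rounds}.

\subsection{Preliminaries}
\label{sec:prelim}

There are drafters $\cM_0,\dots,\cM_{K-1}$ and a target $\cM_K$, where $K\ge1$. A forward
pass of $\cM_i$ costs $c_i>0$, whether it generates a token or verifies a draft. For $k<i$,
model $\cM_i$ accepts tokens of $\cM_k$ at rate $\alpha_{k,i}\in[0,1]$. A \emph{hierarchy}
is a nonempty list
\[
H=\bigl((\sigma_0,T_0),\dots,(\sigma_{m-1},T_{m-1})\bigr),\qquad
0\le\sigma_0<\dots<\sigma_{m-1}<K,\quad T_j\in\{1,\dots,\Tmax\}.
\]
We call its last pair its \emph{top}, and we put $\sigma_m=K$.

Level $j$ runs the model $\cM_{\sigma_j}$. When asked for a draft, level $0$ generates
$T_0$ tokens one at a time. A level $0<j<m$ instead runs rounds on drafts from level $j-1$
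until it can supply $T_j$ tokens. The target produces the output by running rounds on drafts
from level $m-1$.

\subsection{Latency analysis}
\label{sec:latency}

The \emph{latency} of $H$, as given by \citet[Section~3.1]{mohri}, is
\begin{equation}
\label{eq:L}
L(H)=\sum_{n=0}^{m}c_{\sigma_n}\prod_{j=n}^{m}R_j,
\qquad
R_j=\begin{cases}
T_0 & j=0,\\
\gamma(\alpha_{\sigma_{j-1},\sigma_j},T_{j-1},T_j) & 0<j<m,\\
\rho(\alpha_{\sigma_{m-1},K},T_{m-1}) & j=m.
\end{cases}
\end{equation}
Appendix~\ref{app:latency} derives this expression as an expected time per token. Leaving
out the target level, we define the \emph{draft cost}
\[
C(H)=\sum_{n=0}^{m-1}c_{\sigma_n}\prod_{j=n}^{m-1}R_j .
\]
A hierarchy with the single pair $(i,t)$ has draft cost $tc_i$. Now let $H$ have top
$(k,s)$, and for $k<i<K$ let $H+(i,t)$ be $H$ with the pair $(i,t)$ appended. In both sums
above, the last factor $R_j$ is common to all terms. Taking it out gives
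\begin{equation}
\label{eq:nest}
C\bigl(H+(i,t)\bigr)=\gamma(\alpha_{k,i},s,t)\,\bigl(c_i+C(H)\bigr),
\qquad
L(H)=\rho(\alpha_{k,K},s)\,\bigl(c_K+C(H)\bigr).
\end{equation}

\subsection{The number of rounds}
\label{sec:rounds}

Mohri et al.\ estimate $\gamma$ empirically, and their running time treats its values as
given. A reader who does the same may skip the next lemma.

\begin{lemma}
\label{lem:gamma}
For all $\alpha\in[0,1]$ and integers $s,t\ge1$,
\[
\gamma(\alpha,s,t)=1+(1-\alpha)(t-1)+\alpha^{s+1}\gamma(\alpha,s,t-s-1).
\]
\end{lemma}

\begin{proof}
Give each output position $1,2,\dots$ an independent coin that shows heads with probability
$\alpha$. A round then occupies consecutive positions, and ends at its first tail or at its
$(s+1)$-st position, whichever comes first. Let $u_p$ be the probability that a round starts
at position $p$. Thus $u_1=1$, $u_p=0$ for $p\le0$, and
$\gamma(\alpha,s,t)=\sum_{p\le t}u_p$.

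A round starts at $p\ge2$ in exactly two disjoint cases: coin $p-1$ is a tail, or a round
starts at $p-s-1$ and coins $p-s-1,\dots,p-1$ are all heads. Whether a round starts at a
position depends only on earlier coins. Hence $u_p=1-\alpha+\alpha^{s+1}u_{p-s-1}$. Sum this
over $2\le p\le t$ and add $u_1=1$.
\end{proof}

\section{Direct Optimization of Hierarchies}
\label{sec:opt}

\subsection{Preliminaries}

\begin{definition}[HSD problem; \citealp{mohri}]
Given the costs $c_i$, the rates $\alpha_{k,i}$ and the bound $\Tmax$, find a hierarchy
whose latency is $L^*=\min_H L(H)$.
\end{definition}

As in the earlier bound, running time counts arithmetic operations and comparisons. Below,
$i$ and $k$ range over $\{0,\dots,K-1\}$, while $s$ and $t$ range over $\{1,\dots,\Tmax\}$.
An empty minimum is $+\infty$.

\subsection{The recursion}

\begin{theorem}
\label{thm:rec}
Let $F(i,t)$ be the least draft cost of a hierarchy with top $(i,t)$. Then
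\begin{align}
F(i,t)&=\min\Bigl\{\,tc_i,\ \ \min_{k<i,\;s}\ \gamma(\alpha_{k,i},s,t)\,
\bigl(c_i+F(k,s)\bigr)\Bigr\},\label{eq:F}\\
L^*&=\min_{k,\,s}\ \rho(\alpha_{k,K},s)\,\bigl(c_K+F(k,s)\bigr).\label{eq:top}
\end{align}
\end{theorem}

\begin{proof}
The hierarchies with top $(i,t)$ are the single pair $(i,t)$, of draft cost $tc_i$, and the
lists $H+(i,t)$, where $H$ is any hierarchy whose top $(k,s)$ has $k<i$. Once $(k,s)$ is
fixed, both expressions in~\eqref{eq:nest} depend on $H$ only through $C(H)$, and both are
nondecreasing in $C(H)$. Each is therefore minimized by an $H$ with $C(H)=F(k,s)$.
Minimizing over $(k,s)$ gives~\eqref{eq:F} from the first expression and~\eqref{eq:top} from
the second.
\end{proof}

This proof uses only that $\gamma$ and $\rho$ are nonnegative, so it applies equally to
empirical estimates of them.

\subsection{Computational complexity}

\begin{theorem}
\label{thm:main}
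The HSD problem can be solved exactly in time $O(\Tmax^2K^2)$.
\end{theorem}

\begin{proof}
For each of the $O(\Tmax K^2)$ triples $(k,i,s)$ with $k<i$, compute $\alpha_{k,i}^{s+1}$
and then, by Lemma~\ref{lem:gamma}, the values $\gamma(\alpha_{k,i},s,t)$ for
$t=1,\dots,\Tmax$. This takes $O(\Tmax)$ operations per triple. Each of the $\Tmax K$ values
$\rho(\alpha_{k,K},s)$ also takes $O(\Tmax)$ operations.

Evaluate~\eqref{eq:F} in order of increasing $i$, and then~\eqref{eq:top}, recording a
minimizer each time. These are $\Tmax K+1$ minima of at most $\Tmax K$ terms each. Finally,
start at the minimizer of~\eqref{eq:top} and follow the recorded pairs until a term $tc_i$
is reached. The model index drops at every step, so at most $K$ pairs are visited.
By~\eqref{eq:nest}, these pairs in reverse order form a hierarchy of latency $L^*$.
\end{proof}

\section{Worked example}

Take the three largest models of the first example in \citet[Appendix~B]{mohri}. Their costs
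are $(c_0,c_1,c_2)=(0.25,4,33)$, and their rates are $\alpha_{0,1}=0.75$,
$\alpha_{0,2}=0.55$ and $\alpha_{1,2}=0.8$. Let $\Tmax=3$. Lemma~\ref{lem:gamma} gives
$\gamma(0.75,s,3)=2.0625,\ 1.5,\ 1.5$ for $s=1,2,3$, so
\[
F(1,3)=\min\{12,\ \ 2.0625\cdot4.25,\ \ 1.5\cdot4.5,\ \ 1.5\cdot4.75\}=6.75,
\]
attained at $(k,s)=(0,2)$. Table~\ref{tab:example} lists all entries. The optimal hierarchy
is $((0,2),(1,3))$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
Top $(k,s)$ & $(0,1)$ & $(0,2)$ & $(0,3)$ & $(1,1)$ & $(1,2)$ & $(1,3)$\\
\midrule
$F(k,s)$ & 0.25 & 0.5 & 0.75 & 4 & 5.3125 & 6.75\\
Term of~\eqref{eq:top} & 21.45 & 18.08 & 16.72 & 20.56 & 15.70 & \textbf{13.47}\\
\bottomrule
\end{tabular}
\caption{The recursion for two drafters and $\Tmax=3$. The last row is rounded.}
\label{tab:example}
\end{table}

For an $80$-layer model with $79$ early exits as drafters and $\Tmax=15$, the scale of the
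largest experiment of Mohri et al., the inner minima in~\eqref{eq:F} have
$\binom{79}{2}\cdot15^2=693{,}225$ terms in total.

\section{Conclusion}

We have shown that an optimal HSD hierarchy can be built from the bottom up, keeping one
number for each drafter and draft length. This proves the theorem of \citet{mohri} without
generalized flows, and with a better running time. Like theirs, our result concerns the
objective~\eqref{eq:L}, which models independent acceptances and drafts of fixed length. It
would be interesting to know whether a small state still suffices when drafts have random
length.

\appendix

\section{Section~\ref{sec:hsd} Details}
\label{app:latency}

For completeness, we derive~\eqref{eq:L} by the induction of \citet{mohri}. Each level $j<m$
is taken to pass on exactly $T_j$ tokens and to drop any surplus from its last round.

We claim that $C(H)$ is the expected time for the top of $H$ to supply one draft. For a
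single pair $(i,t)$ that time is $tc_i$. For $H+(i,t)$, let $Y_1,Y_2,\dots$ be the durations
of successive independent rounds of $\cM_i$, drafting included, and let $N$ be the number of
rounds it needs. By induction, $\E Y_n=c_i+C(H)$. The event $N\ge n$ depends only on earlier
rounds, so it is independent of $Y_n$. This gives Wald's identity,
\[
\E\sum_{n=1}^{N}Y_n=\sum_{n\ge1}\Prob(N\ge n)\,\E Y_n=\E N\cdot\bigl(c_i+C(H)\bigr),
\]
and the right side is $C(H+(i,t))$ by~\eqref{eq:nest}. The claim follows.

If $H$ has top $(k,s)$, a round of the target therefore takes expected time $c_K+C(H)$ and
yields $1/\rho(\alpha_{k,K},s)$ tokens on average. By~\eqref{eq:nest} the ratio is $L(H)$,
and by the law of large numbers this is the long-run time per token.

The pseudocode of Mohri et al.\ forwards surplus tokens, whereas their latency formula counts
drafts of exactly $T_j$ tokens. The HSD problem is defined by the formula, so the difference
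affects neither their optimization theorem nor Theorem~\ref{thm:main}.

\section{Recovering the Reduction to GSP}
\label{app:gsp}

The network of \citet[Section~3.3]{mohri} has a source $o$, a vertex for each pair $(i,t)$,
and a terminal vertex $z_i$ for each drafter. Its edges are listed in Table~\ref{tab:edges}.
The GSP problem is to minimize $\sum_e c(e)f(e)$ over flows $f\ge0$ such that, for every
vertex $v$,
\begin{equation}
\label{eq:cons}
\sum_{e\text{ leaves }v}f(e)-\sum_{e\text{ enters }v}\mu(e)f(e)=\mathbf{1}[v=o].
\end{equation}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Edge $e$ & Multiplier $\mu(e)$ & Cost $c(e)$\\
\midrule
$o\to(k,s)$ & $\rho(\alpha_{k,K},s)$ & $\mu(e)\,c_K$\\
$(i,t)\to(k,s)$, for $k<i$ and $s\le t$ & $\gamma(\alpha_{k,i},s,t)$ & $\mu(e)\,c_i$\\
$(i,t)\to z_i$ & $1$ & $tc_i$\\
$z_i\to z_i$ & $1/2$ & $0$\\
\bottomrule
\end{tabular}
\caption{The network of \citet{mohri}.}
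\label{tab:edges}
\end{table}

The pairs on a path from $o$ to a terminal vertex, read backwards, form a hierarchy. Because
of the condition $s\le t$, the hierarchies obtained are exactly those with nondecreasing
draft lengths. Theorem~\ref{thm:main} has no such restriction. The next lemma shows that the
restriction loses nothing, a step which the reduction needs.

\begin{lemma}
\label{lem:mono}
Some hierarchy of latency $L^*$ has $T_0\le\dots\le T_{m-1}$.
\end{lemma}

\begin{proof}
In an optimal hierarchy, replace each $T_j$ by $T'_j=\min\{T_j,\dots,T_{m-1}\}$. The new
lengths are nondecreasing, $R_0$ does not grow, and $R_m$ is unchanged. By
Lemma~\ref{lem:gamma}, $\gamma(\alpha,s,t)$ has the same value for all $s\ge t$. By
definition, it is nondecreasing in $t$. Since $T'_{j-1}=\min\{T_{j-1},T'_j\}$, for $0<j<m$ we
get
\[
\gamma(\alpha,T'_{j-1},T'_j)=\gamma(\alpha,T_{j-1},T'_j)\le\gamma(\alpha,T_{j-1},T_j).
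\]
So no factor in~\eqref{eq:L} grows, and the new hierarchy is also optimal.
\end{proof}

\begin{theorem}[\citealp{mohri}]
A path from $o$ to a terminal vertex, together with the loop there, supports an optimal GSP
flow if and only if its hierarchy has latency $L^*$.
\end{theorem}

\begin{proof}
Put $\pi(o)=L^*$, $\pi(i,t)=F(i,t)$ and $\pi(z_i)=0$. By Theorem~\ref{thm:rec}, every edge
$e=(u,v)$ satisfies $c(e)\ge\pi(u)-\mu(e)\pi(v)$. Multiplying by $f(e)$, summing over $e$ and
using~\eqref{eq:cons} shows that every feasible flow costs at least $\pi(o)=L^*$.

A path with its loop supports exactly one feasible flow. Each path edge carries the product
of the preceding multipliers, and the loop carries twice the flow that reaches it along the
path. By Table~\ref{tab:edges} and~\eqref{eq:L}, this flow costs $L(H)$, where $H$ is the
hierarchy of the path. By Lemma~\ref{lem:mono}, some path has $L(H)=L^*$. The GSP optimum is
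thus $L^*$, and the equivalence follows.
\end{proof}

\end{document}
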